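# Agnostic Learning of Stochastic Policies via Importance Sampling: Spanning Capacity Fails and Resets Help Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization usually searches over stochastic policies, but the theory of which policy classes can be learned in arbitrary environments was built for deterministic ones. There, the spanning capacity determines the sample complexity with a simulator, and the extension to stochastic policies was left open. We show that the extension is false. A class of two-action stochastic policies with horizon $H$ can have spanning capacity $O(H)$ and still need $\exp(\Omega(H^{1/7}))$ simulator queries. We also construct a class that needs $\exp(\Omega(H^{1/7}))$ online episodes at constant accuracy, yet is learned in every environment with $\mathrm{poly}(H)/\varepsilon^2$ queries if the learner can return to visited states. Our algorithm evaluates almost all policies from the samples of one baseline, and runs only the few whose importance weights fail a test.

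## 1 Introduction

In agnostic policy learning, an agent is given a class of policies and must do nearly as well as the best of them, with no assumption on the environment. The basic question is which classes make this possible with few interactions. The answer may depend on whether the agent has a simulator or must act online.

For deterministic policies, Jia et al. (2023) proved that one quantity, the spanning capacity $C$, characterizes learning with a simulator. They also proved that online learning can be harder, by a gap that is quasi-polynomial in $C/\varepsilon$. They left stochastic policies as an open direction. Krishnamurthy et al. (2025) state the definition of $C$ for stochastic classes, as the worst-case coverability over all environments. Their exponential lower bound assumes small coverability only on the hard environments, so it does not decide whether small $C$ suffices. Li (2025, Question 5.1) asks whether $\varepsilon^{-O(\log C)}$ online episodes always suffice. A recent preprint (arXiv:2612.24588) addresses the online model; we know it only by its title and do not use it.

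Stochastic policies have a feature that deterministic ones lack: their trajectory laws can overlap even when they differ in every state. Azize and Gaizi (2021), building on Papini et al. (2019), exploit this overlap. They evaluate all policies from shared samples with controlled importance weights, and use a test to choose between a candidate policy and a baseline. Their analysis assumes that a Rényi divergence is bounded. We also reweight shared samples, but in a setting where that divergence is exponentially large. On short blocks of the horizon, we condition the weights on suitable states and show that only a few policies can then fail a test on their weights.

We first recall the estimation tools and define two policy classes. We then give the algorithms and show that, for stochastic policies, small spanning capacity is neither sufficient nor necessary, and that resets can save exponentially many samples. Finally, we characterize learnability when states can store the whole history.

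## 2 Preliminaries

### 2.1 The Agnostic Policy Learning Problem

Fix a finite action set $\mathcal A$ and disjoint finite layers of states $\mathcal S_1,\dots,\mathcal S_H$. An MDP specifies an initial law on $\mathcal S_1$, transitions from each layer to the next, and nonnegative rewards that sum to at most one on every trajectory. A policy $\pi$ maps states to distributions on $\mathcal A$. We write $V^\pi$ for its value and $d^\pi(s,a)$ for its probability of visiting $(s,a)$.

Given a finite class $\Pi$, the learner must return a policy $\hat\pi$, not necessarily in $\Pi$, such that
$$V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$$
with probability at least $1-\delta$, in every MDP on the given state space. We assume $\delta\le1/3$ and consider three kinds of access.

- **Online.** The learner runs whole episodes.
- **Local simulator (resets).** A query either draws an initial state, or draws a reward and a next state for any action at a state already seen.
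- **Generative model.** Queries can be made at any state.

The minimax number of episodes in the first model is $n_{\rm on}(\Pi;\varepsilon,\delta)$. The minimax numbers of queries in the other two are $n_{\rm loc}$ and $n_{\rm gen}$. Clearly $n_{\rm gen}\le n_{\rm loc}\le(H+1)n_{\rm on}$.

### 2.2 Robust Importance Sampling Estimation

For a sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$, let $p_\pi(\tau)=\prod_h\pi(a_h|s_h)$. Its probability $P^\pi(\tau)$ is $p_\pi(\tau)$ times a factor that does not depend on $\pi$. Importance weights can therefore be computed without knowing the MDP.

Suppose that a procedure uses at most $b$ queries in expectation, and returns for every $\pi\in\Pi$ an unbiased estimate of $V^\pi$ with second moment at most $v\ge1$. Then the learning problem can be solved with a fixed budget of
$$O\big(b\,v\,\varepsilon^{-2}\log(|\Pi|/\delta)\big)\tag{1}$$
queries. This is the median-of-means argument. Average groups of $\lceil40v/\varepsilon^2\rceil$ runs, and abort a group that exceeds ten times the bound on its expected cost. By the inequalities of Chebyshev and Markov, a group is $\varepsilon/2$-accurate for a given policy with probability at least $4/5$. Then take medians over $O(\log(|\Pi|/\delta))$ groups.

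## 3 Problem Formalization

The spanning capacity of $\Pi$ is
$$C(\Pi)=\sup_{\text{MDP}}\ \max_h\sum_{s\in\mathcal S_h,\,a\in\mathcal A}\ \max_{\pi\in\Pi}d^\pi(s,a).$$
For deterministic classes this equals the quantity of Jia et al. (2023). It is within a factor $|\mathcal A|$ of the one in Krishnamurthy et al. (2025). We ask two questions about stochastic classes, up to factors polynomial in $H$, $1/\varepsilon$ and $\log|\Pi|$.

1. Does $C(\Pi)$ still determine $n_{\rm gen}$?
2. Can online learning be exponentially harder than learning with resets?

Our classes have $\mathcal A=\{\pm1\}$, and the **baseline** policy plays uniformly at random. Throughout, $k$ is a sufficiently large integer and
$$N=2^k,\qquad J=k^2,\qquad T=2^{22}k^5,\qquad H_0=JT,\qquad\gamma=(kT)^{-1/2},\qquad D=\lceil\log_2T\rceil .$$
We cut the positions $1,\dots,H_0$ into $J$ consecutive **blocks** of length $T$. Note that
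$$\gamma^2T=1/k,\qquad\gamma^2H_0=k.$$
A bias of size $\gamma$ is thus faint on one block and plain over the whole horizon.

Each index $i\in[N]$ receives a **key** $c^i\in\{\pm1\}^{H_0}$. For each **context** $x\in[N]$, it also receives an address $y^i(x)\in\{\pm1\}^D$. A **lock** is a pair $(x,y)\in[N]\times\{\pm1\}^D$, and $i$ is **active** on it if $y=y^i(x)$. Inside a block, $c^i$ denotes the restriction of the key to that block.

**Lemma 1.** *The keys and addresses can be chosen so that the following hold.*

- **(P1)** *In each block, $\sum_{i\in U}\langle c^i,z\rangle^2\le16kT\|z\|_2^2$ for all $z\in\mathbb R^T$ and all sets $U$ of $T$ indices.*
- **(P2)** *For every $a\in\{\pm1\}^{H_0}$, at most $2Ne^{-k/8}$ indices satisfy $\langle c^i,a\rangle\ge\gamma H_0/2$.*
- **(P3)** *For every set of at most $T$ locks, fewer than $T$ indices are active on more than $k$ of them.*

Fix such a choice.

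**The class $\Pi_{\rm code}$.** The horizon is $H=H_0$ and each layer has $4^k$ states. At every state of layer $h$, policy $\pi_i$ plays $a$ with probability $(1+\gamma c^i_ha)/2$.

**The class $\Pi_{\rm lock}$.** The horizon is $H=D+H_0$.

- For $h\le D$, the states of layer $h$ are the pairs $(x,w)\in[N]\times\{\pm1\}^{h-1}$. There, $\pi_i$ plays the $h$-th sign of $y^i(x)$.
- A state of layer $D+t$ consists of a lock and a **lane** in $\mathbb Z_\Lambda$, where $\Lambda=2H_0+1$. There, $\pi_i$ plays $a$ with probability $(1+\gamma c^i_ta)/2$ if $i$ is active on the lock, and uniformly otherwise.

An MDP may connect these states in any way, and in particular may move between locks.

## 4 Algorithms

We first show how to learn $\Pi_{\rm lock}$ with resets. The ordinary weight against the baseline can have second moment of order $e^k$, because a trajectory can spend a long time in a lock where the policy is active. However, a lock has only $\Lambda$ states per layer. The path between two visits to one lock can therefore be resampled cheaply, with its endpoints fixed. We use this to average out the first-order term of the weight. This is a control-variate form of conditional importance sampling (Rowland et al., 2020).

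**Block experiment.** Let $s$ be a state in the first layer of a block, and count time from the start of that block.

1. Run the baseline from $s_1=s$ to obtain $s_1,a_1,\dots,s_T,a_T,s_{T+1}$ and a total reward $R$. In the last block, $s_{T+1}$ is a terminal symbol. Let $\ell_t$ be the lock of $s_t$, and set
$$b^i_t=c^i_t\,\mathbf 1\{i\text{ is active on }\ell_t\},\qquad L^i=\prod_{t=1}^T(1+\gamma b^i_ta_t).$$
2. For each lock $\ell$ among $\ell_1,\dots,\ell_T$, let $u_\ell\le v_\ell$ be its first and last visit times in $[T]$. Define $z_\ell\in\mathbb R^T$ by
$$z_\ell(t)=a_t\,\mathbf 1\{u_\ell\le t<v_\ell,\ \ell_t=\ell\}.$$
3. For each such lock, rerun the baseline from $s_{u_\ell}$ to time $v_\ell$ until $T^2$ runs have ended at $s_{v_\ell}$. Compute the same vector on each accepted run, keeping $\ell,u_\ell,v_\ell$ fixed, and let $\bar z_\ell$ be the average. If $u_\ell=v_\ell$, set $\bar z_\ell=0$.
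4. Define the corrected weight
$$w^i=L^i+\gamma\sum_{\ell\text{ visited},\ i\text{ active on }\ell}\langle c^i,\bar z_\ell-z_\ell\rangle.\tag{2}$$
5. Call $i$ a **suspect** if it is active on more than $k$ visited locks, or if $\langle c^i,\bar z_\ell\rangle^2>16k\|\bar z_\ell\|_2^2$ for some visited lock $\ell$.

By (P1) and (P3), an experiment has at most $T+T^2$ suspects. Algorithm 1 uses pilot experiments to find the likely suspects and runs those policies directly. All the others share the baseline's samples.

> **Algorithm 1: Baseline Evaluation with Fallback**
>
> 1. Draw an initial state and run the baseline for $D$ steps, reaching $s$ with total reward $R$.
> 2. For each $i$, set $W^i=2^D\,\mathbf 1\{\pi_i\text{ agrees with these actions}\}$ and $G^i=W^iR$. Mark $i$ as live.
> 3. For each block $j=1,\dots,J$:
>    - Run $T^4$ independent pilot block experiments from $s$.
>    - For each live $i$ that is a suspect in some pilot, run $\pi_i$ from $s$ to the end, add $W^i$ times the return to $G^i$, and retire $i$.
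>    - Run one fresh block experiment from $s$. For each live $i$, set $G^i\leftarrow G^i+W^iL^iR$ and then $W^i\leftarrow W^iw^i$.
>    - Set $s\leftarrow s_{T+1}$.
> 4. Return $(G^i)_{i\in[N]}$.

Our second algorithm is online and applies to any class. It combines optimism with the truncated balance heuristic, as Papini et al. (2019) and Azize and Gaizi (2021) do. Its bonus is the observed mass lost to truncation, so it needs no bound on a divergence.

> **Algorithm 2: Optimistic Mixture Growth**
>
> 1. Choose any $\pi_1\in\Pi$.
> 2. For $t=1,2,\dots$:
>    - Draw $n_t=\lceil32t\varepsilon^{-2}\ln(4|\Pi|^2/\delta)\rceil$ fresh episodes from each of $\pi_1,\dots,\pi_t$.
>    - Let $\omega_\pi(\tau)=\min\{1,\ p_\pi(\tau)/\sum_{j\le t}p_{\pi_j}(\tau)\}$.
>    - Summing over these episodes and their returns $R$, set $\hat V_\pi=n_t^{-1}\sum\omega_\pi R$ and $\hat\mu_\pi=1-n_t^{-1}\sum\omega_\pi$.
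>    - Choose $\pi_{t+1}\in\arg\max_{\pi\in\Pi}(\hat V_\pi+\hat\mu_\pi)$. Return it if $\hat\mu_{\pi_{t+1}}\le\varepsilon/2$.

## 5 Sample Complexity Analysis

Lemma 1 and the theorems are proved in the Appendix. The lower bounds use combination locks with hidden labels, and $\Pi_{\rm lock}$ uses a sparse random pattern of activity. We take both devices from Jia et al. (2023). What we add is a weak, coded signal. A small state space can check one given key, but cannot find out which key is being played. This argument is related to lower bounds for learning with little memory (Shamir, 2014; Dagan and Shamir, 2018).

### 5.1 Generative model

**Theorem 2.** *The class $\Pi_{\rm code}$ satisfies*
$$C(\Pi_{\rm code})\le2200\,H\qquad\text{and}\qquad n_{\rm gen}(\Pi_{\rm code};\tfrac12,\tfrac13)\ge e^{k/9}=\exp(\Omega(H^{1/7})).$$

Since $\log_2|\Pi_{\rm code}|\le k\le H$, this answers the first question negatively. It also rules out the bound in Li's Question 5.1 for stochastic classes, even with a generative model. The converse implication fails too, for a much simpler reason.

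**Proposition 3.** *There is a class with $C(\Pi)\ge2^{\sqrt H}$ and $n_{\rm on}(\Pi;\varepsilon,\delta)=O(\varepsilon^{-2}(H+\log(1/\delta)))$.*

To see this, take $2^H$ states per layer. For each $c\in\{\pm1\}^H$, include the policy that plays $a$ with probability $(1+c_ha/\sqrt H)/2$ in layer $h$. An MDP that records the actions gives $C\ge(1+H^{-1/2})^H\ge2^{\sqrt H}$. The weights against the baseline have second moment $(1+1/H)^H\le e$, so (1) applies with episodes in place of queries.

### 5.2 Resets and online access

**Theorem 4.** *For all $\varepsilon\in(0,1)$ and $\delta\in(0,1/3]$, Algorithm 1 combined with median-of-means gives*
$$n_{\rm loc}(\Pi_{\rm lock};\varepsilon,\delta)=O\big(H^{13}\varepsilon^{-2}\log(1/\delta)\big).$$
*In contrast,*
$$n_{\rm on}(\Pi_{\rm lock};\tfrac12,\tfrac13)\ge e^{k/9}=\exp(\Omega(H^{1/7})).$$

This answers the second question positively. The upper bound holds for every MDP on the state space. With two actions, plain importance sampling always gives $n_{\rm on}=O(2^H\varepsilon^{-2}\log(|\Pi|/\delta))$. The lower bounds of Theorems 2 and 4 are therefore optimal up to the power of $H$ in the exponent.

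### 5.3 States with unlimited memory

Both theorems rely on limits to what a state can store. The next result, which is elementary, describes what happens without such limits.

Let $\Pi^+$ be the class $\Pi$ acting on the layers $\mathcal S_h\times[\,|\mathcal A|^H]$, with policies that ignore the second coordinate. A **tree** $\sigma$ assigns a state of $\mathcal S_h$ to every action string of length $h-1$. Let $\kappa_\varepsilon$ be the largest $m$ for which some tree and some distinct $\pi_1,\dots,\pi_m\in\Pi$ satisfy
$$\sum_{a\in\mathcal A^H}\max_{j\le m}\prod_{h=1}^H\pi_j\big(a_h\mid\sigma(a_{<h})\big)\ge\varepsilon m.\tag{3}$$
The left side is a contextual Shtarkov sum (Liu et al., 2024).

**Theorem 5.** *For every finite class and $\varepsilon\le1/4$, Algorithm 2 learns both $\Pi$ and $\Pi^+$ with $O(\kappa_{\varepsilon/4}^3\,\varepsilon^{-2}\log(|\Pi|/\delta))$ online episodes. Conversely,*
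$$n_{\rm gen}(\Pi^+;\varepsilon,\tfrac13)\ge\varepsilon\,\kappa_{4\varepsilon}-1/\varepsilon .$$

For $\Pi^+$, the three access models are thus polynomially equivalent up to a constant change of accuracy, and truncated multiple importance sampling attains their common complexity.

## 6 Conclusion

We have shown that the spanning capacity does not characterize the learnability of stochastic policy classes, with an exponential failure in each direction. We have also shown that resets can make an exponentially hard class polynomially learnable. Both main results rest on one fact: after conditioning on suitable states, importance weights against a baseline stay near one for all but a few policies. We characterized learnability only when states have unlimited memory. A characterization for arbitrary state spaces remains open, as does the best exponent in place of $1/7$.

# Appendix

## A Proof of Lemma 1

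Draw all keys and addresses independently and uniformly. We show that each property fails with probability $o(1)$ as $k\to\infty$.

**(P1).** For a unit vector $z$, the variable $\langle c^i,z\rangle$ is 1-subgaussian, so $\mathbb E\exp(\langle c^i,z\rangle^2/4)\le\sqrt2$. For fixed $U$, it follows that
$$\mathbb P\Big(\sum_{i\in U}\langle c^i,z\rangle^2>4kT\Big)\le2^{T/2}e^{-kT}.$$
Take a union bound over the $J$ blocks, at most $2^{kT}$ sets $U$, and a $1/2$-net of the unit sphere with at most $5^T$ points. The total is at most $J(5\sqrt2\,(2/e)^k)^T=o(1)$. An operator norm is at most twice its maximum on the net, which gives (P1).

**(P2).** Fix $a$. By Hoeffding's inequality, each index qualifies with probability at most $e^{-\gamma^2H_0/8}=e^{-k/8}$. By Chernoff's bound, more than $2Ne^{-k/8}$ indices qualify with probability at most $\exp(-Ne^{-k/8}/3)$. This is $o(2^{-H_0})$, so a union bound over $a$ applies.

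**(P3).** It suffices to consider sets of exactly $T$ locks. An index is active on $k$ given distinct locks with probability $0$ or $2^{-Dk}$. It is therefore active on at least $k$ locks of the set with probability at most $\binom Tk2^{-Dk}\le1/k!$. There are at most $4^k$ locks. A union bound over sets of $T$ locks and sets of $T$ indices gives $(8^k/k!)^T=o(1)$. ∎

## B Proof of Theorem 2

### B.1 The spanning capacity

Fix an MDP and a layer $h$. For $0\le j\le J$, let $u_j=s_{\min(jT+1,h)}$. This is a Markov chain under each policy, each $u_j$ takes at most $4^k$ values, and $u_J=s_h$. Let $P^i$ and $P^0$ be its laws under $\pi_i$ and under the baseline. We will prove
$$\sum_{u=(u_0,\dots,u_J)}\max_iP^i(u)\le1100H.\tag{4}$$
The left side is at least $\sum_s\max_iP^i(s_h=s)$. Since there are two actions, (4) gives $C\le2200H$.

**One transition.** Fix a block $j$ and a pair of values for $(u_{j-1},u_j)$. Let $g(a)\in[0,1]$ be the probability of this transition when the string $a\in\{\pm1\}^T$ is played in the block. The policies ignore the state. Hence the transition has probability $K^0=\mathbb Eg$ under the baseline and $K^i=\mathbb E[L^ig]$ under $\pi_i$, where $a$ is uniform and $L^i=\prod_t(1+\gamma c^i_ta_t)$.

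Call the transition **rare** if $K^0<2^{-8k}$. For a rare transition, Cauchy–Schwarz gives
$$K^i\le(1+\gamma^2)^{T/2}\sqrt{K^0}\le2\cdot2^{-4k}.$$
Therefore
$$\sum_iP^i(\text{some transition is rare})\le2^k\cdot J\cdot4^k\cdot2\cdot2^{-4k}\le1.\tag{5}$$

For a transition that is not rare, put $r^i=K^i/K^0$. We claim that
$$r^i\le400\ \text{ for all }i,\qquad\text{and}\qquad\#\{i:r^i>1+1/J\}<T.\tag{6}$$

For a nonempty set $U$ of indices, define
$$F_\beta(a)=\frac1{|U|}\sum_{i\in U}\Big(\prod_t(1+\beta c^i_ta_t)-1\Big).$$
We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9). It states that, for $p\ge2$, multiplying each degree-$d$ Fourier coefficient of $f$ by $(p-1)^{-d/2}$ gives a function whose $L^p$ norm is at most $\|f\|_2$. With $p=k+1$, this gives $\|F_\gamma\|_{k+1}\le\|F_{\gamma\sqrt k}\|_2$. By Hölder's inequality and $0\le g\le1$,
$$\frac1{|U|}\sum_{i\in U}(r^i-1)=\frac{\mathbb E[F_\gamma g]}{\mathbb Eg}\le(\mathbb Eg)^{-1/(k+1)}\|F_\gamma\|_{k+1}\le2^8\|F_{\gamma\sqrt k}\|_2.\tag{7}$$

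Let $\Gamma$ be the Gram matrix of the keys of $U$ on this block. Since $k\gamma^2=1/T$,
$$\|F_{\gamma\sqrt k}\|_2^2=\frac1{|U|^2}\sum_{i,i'\in U}\Big(\prod_t\big(1+c^i_tc^{i'}_t/T\big)-1\Big)\le\frac1{|U|^2}\sum_{i,i'\in U}\Big(\frac{\Gamma_{ii'}}T+\frac{\Gamma_{ii'}^2}{T^2}\Big).$$
Here we used $1+x\le e^x$, and $e^x-1\le x+x^2$ for $|x|\le1$.

If $|U|=1$, the right side equals 2, and (7) gives $r^i\le400$.

If $|U|=T$, then (P1) gives $\|\Gamma\|_{\rm op}\le16kT$. Hence $\sum\Gamma_{ii'}\le16kT^2$ and $\sum\Gamma_{ii'}^2\le\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma\le16kT^3$. The squared norm is thus at most $32k/T=2^{-17}J^{-2}$, and the average in (7) is less than $1/J$. This proves (6).

**The whole path.** Say that a transition that is not rare **flags** $i$ if $r^i>1+1/J$. On a path with no rare transition, an index that is never flagged satisfies $P^i(u)\le eP^0(u)$. So on such paths,
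$$\max_iP^i(u)\le eP^0(u)+\sum_iP^i(u)\,\mathbf 1\{i\text{ is flagged along }u\}.$$
If $i$ is first flagged at step $j$, the prefix satisfies
$$P^i(u_0,\dots,u_j)\le400e\,P^0(u_0,\dots,u_j).$$
For each prefix, fewer than $T$ indices are flagged at its last step. Summing over continuations, indices, prefixes and $j$, the second term contributes at most $400eJT$. Together with (5), the left side of (4) is at most $1+e+400eH\le1100H$.

### B.2 The lower bound

**The MDPs.** For each layer $h$, take a set $\Omega_h$ of $4^k$ elements with integer labels in $[-(h-1),h-1]$. Let $\lambda_h$ be the law of a sum of $h-1$ uniform signs. First reserve $2^k$ elements for each label. Of the remaining $S'$ elements, give $\lfloor S'\lambda_h(z)\rfloor$ to label $z$, and label the rest arbitrarily. Each label $z$ then has at least $S'\lambda_h(z)$ elements. So the label of a uniform element is within total variation distance $\xi=2H2^{-k}$ of $\lambda_h$.

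Draw a uniform index $i$ and independent uniform bijections $\Omega_h\to\mathcal S_h$, all hidden from the learner. The MDP is as follows.

- The initial state is uniform in layer 1.
- From label $z$ in layer $h<H$, action $a$ leads to a uniform state with label $z+c^i_ha$.
- The only reward is in layer $H$, and equals $\mathbf 1\{z+c^i_Ha\ge\gamma H/2\}$.

Under $\pi_i$, the sum $\langle c^i,a\rangle$ has mean $\gamma H$. Hoeffding's inequality gives $V^{\pi_i}\ge1-e^{-k/8}$.

**Finding a reward is hard.** Consider a learner that makes $q\le2e^{k/9}$ queries, and reveal the bijections only as needed. We compare with the following ideal experiment.

- When the learner names an unseen state of layer $h$, attach to it a uniform element of $\Omega_h$, drawn with replacement.
- When a query produces a state, draw a uniform element with the required label, again with replacement, and give it a uniform unseen name.
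- Report all rewards as zero.

The real and ideal experiments can be coupled to agree until an element is drawn twice or a reward is due. There are at most $2q$ draws, each uniform on at least $2^k$ elements. A repetition therefore has probability at most $4q^22^{-k}$.

The ideal transcript is independent of $i$ and of the labels attached to states that the learner names. Condition on this transcript. Each query in layer $H$ descends, through a fixed action string, from a root that is an initial state or a state named by the learner. If the root is in layer $h$, its label is independent of $i$ and has law within $\xi$ of $\lambda_h$. For every $i$, the law $\lambda_h$ is that of $\sum_{t<h}c^i_ta_t$ with a uniform prefix $a_{<h}$. By (P2), a reward is thus due at this query with probability at most $\xi+2e^{-k/8}$. Altogether,
$$\mathbb P(\text{the learner sees a reward})\le4q^22^{-k}+q(\xi+2e^{-k/8})=o(1).\tag{8}$$

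Now suppose that a learner achieves accuracy $1/2$ with probability $2/3$ using at most $e^{k/9}$ queries. Let it run its output for one more episode, at a cost of $H+1$ queries. It then sees a reward with probability at least $\frac23(\frac12-e^{-k/8})$, which contradicts (8). ∎

## C Proof of Theorem 4

### C.1 One block experiment

Fix an MDP, a block, its starting state $s$, and an index $i$. For a visited lock $\ell$, let $p_\ell$ be the baseline probability of going from $s_{u_\ell}$ to $s_{v_\ell}$. If $u_\ell=v_\ell$, then $p_\ell=1$.

**Cost.** Write $p(\cdot,\cdot)$ for the multi-step transition probabilities of the baseline. Given $s_u$, only $\Lambda$ states at time $v$ belong to the same lock as $s_u$. Hence
$$\mathbb E\sum_{\ell\text{ visited}}\frac1{p_\ell}\le\sum_{u\le v}\mathbb E\,\frac{\mathbf 1\{\ell_u=\ell_v\}}{p(s_u,s_v)}\le T^2\Lambda.\tag{9}$$
An accepted run takes $1/p_\ell$ trials on average, and a trial costs at most $T$ queries. The expected cost of the experiment is therefore $O(T^5\Lambda)$.

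**Unbiasedness.** We claim that, for every function $F$ of the final state,
$$\mathbb E[w^iF(s_{T+1})]=\mathbb E^{\pi_i}[F(s_{T+1})\mid s_1=s].\tag{10}$$
This holds with the likelihood ratio $L^i$ in place of $w^i$, so it suffices to treat the correction in (2), one lock at a time.

Fix a lock $\ell$, times $u<v$, and states $\sigma,\sigma'$ of this lock at those times. Let $\mathcal E$ be the event that $u_\ell=u$, $v_\ell=v$, $s_u=\sigma$ and $s_v=\sigma'$. Besides fixing the two endpoints, $\mathcal E$ restricts only the path before time $u$ and after time $v$. By the Markov property, given $\mathcal E$ and $s_{T+1}$, the piece $(s_u,a_u,\dots,a_{v-1},s_v)$ is a baseline path from $\sigma$ conditioned to end at $\sigma'$. The accepted runs have the same law. Hence
$$\mathbb E[(\bar z_\ell-z_\ell)F(s_{T+1})\mathbf 1_{\mathcal E}]=0.$$
Summing over these events, and over the locks where $i$ is active, proves (10). In particular, $\mathbb Ew^i=1$.

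**The averaged vectors are short.** Let $m_\ell$ be the conditional mean of $\bar z_\ell$ given the original path. Consider one trial run from $s_{u_\ell}$, before the acceptance test, and let $z$ be its vector. Each action is a uniform sign independent of the past, so
$$\mathbb Ee^{\langle\theta,z\rangle}\le e^{\|\theta\|^2/2}\qquad\text{for all }\theta\in\mathbb R^T.$$
Conditioning on acceptance and applying Jensen's inequality gives $e^{\langle\theta,m_\ell\rangle}\le e^{\|\theta\|^2/2}/p_\ell$. With $\theta=m_\ell$, we obtain
$$\|m_\ell\|^2\le2\ln(1/p_\ell).$$
This is the usual level-one inequality, applied to a martingale.

By (9) and Jensen's inequality, $\mathbb E\max_\ell\|m_\ell\|^2\le2\ln(T^2\Lambda)$. Given the original path, we also have $\mathbb E\|\bar z_\ell-m_\ell\|^2\le T/T^2$ for each of at most $T$ locks. Thus $Y=\max_\ell\|\bar z_\ell\|$ satisfies
$$\mathbb EY^2\le4\ln(T^2\Lambda)+2=O(\log k).\tag{11}$$

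**Variance.** Grouping the time steps by lock, we can write $w^i-1=Q+\gamma X$, where
$$Q=L^i-1-\gamma\sum_tb^i_ta_t,\qquad X=\sum_{\ell\text{ visited},\ i\text{ active on }\ell}\big(\langle c^i,\bar z_\ell\rangle+c^i_{v_\ell}a_{v_\ell}\big).$$
Let $L_t$ be the product of the first $t$ factors of $L^i$. Then $Q=\sum_t\gamma b^i_ta_t(L_{t-1}-1)$ is a sum of martingale differences, and $\mathbb E(L_t-1)^2\le e^{\gamma^2T}-1$. Hence
$$\mathbb EQ^2\le\gamma^2T(e^{\gamma^2T}-1)\le2/k^2=2/J.$$

We always have $|X|\le2T^2$. If $i$ is not a suspect, then $|X|\le k(4\sqrt k\,Y+1)$. Let $\rho$ be the probability that $i$ is a suspect. Using (11) and $\gamma^2=1/(kT)\le k^{-6}$, we get, for large $k$,
$$\mathbb E(w^i-1)^2\le\frac4J+2\gamma^2\big(O(k^3\log k)+4T^4\rho\big)\le\frac5J+T^3\rho.\tag{12}$$

### C.2 The upper bound

Fix $i$, and let $V(s)$ be the value of $\pi_i$ from $s$, equal to zero at the terminal symbol. Consider the quantity
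$$G^i+\mathbf 1\{i\text{ is live}\}\,W^iV(s).$$
After line 2 of Algorithm 1, its expectation is $V^{\pi_i}$. Each block preserves this expectation, as we see by conditioning on the past and the pilots.

- If $i$ is retired in this block, the direct return has mean $V(s)$.
- If $i$ stays live, the fresh experiment is independent of the pilots given $s$. By (10), $\mathbb E[L^iR+w^iV(s_{T+1})]=V(s)$.

So the final $G^i$ is unbiased.

Next, condition on the past at the start of a block in which $i$ is live. It survives the pilots with probability $(1-\rho)^{T^4}$, and otherwise $W^i$ is unchanged. Since $\mathbb Ew^i=1$, inequality (12) shows that $(W^i)^2$ is multiplied in expectation by at most
$$1+(1-\rho)^{T^4}\Big(\frac5J+T^3\rho\Big)\le1+\frac5J+\frac1T\le1+\frac6J.$$
Here we used $\rho(1-\rho)^n\le1/n$. Initially $\mathbb E(W^i)^2=2^D\le2T$. Hence $\mathbb E(W^i)^2\le2e^6T$ throughout.

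The estimate $G^i$ is a sum of $J+1$ increments. Returns are at most one and $\mathbb E(L^i)^2\le4$, so each increment has $L^2$ norm at most $2\sqrt{2e^6T}$. Therefore
$$\mathbb E(G^i)^2=O(J^2T)=O(H^2).$$

One run of Algorithm 1 performs $J(T^4+1)$ block experiments and at most $JT^4(T+T^2)$ direct rollouts. Its expected cost is $O(JT^9\Lambda+JT^6H)=O(H^{10})$. Apart from the initial draw, every query is made at a state already seen. Applying (1) with $\log N\le H$ gives the stated bound.

### C.3 The online lower bound

Draw a uniform hidden index $i$, and independent uniform shifts $\beta_{\ell,t}\in\mathbb Z_\Lambda$ for all locks and positions. The MDP is as follows.

- An episode starts at a uniform context $x$.
- The first $D$ layers record the actions $y$, and the episode then stays in the lock $\ell=(x,y)$.
- Writing $a_1,a_2,\dots$ for the actions in the lock, the lane at position $t$ is $\beta_{\ell,t}+\sum_{u<t}c^i_ua_u$ modulo $\Lambda$.
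- The only reward is at the end, and equals $\mathbf 1\{\langle c^i,a\rangle\ge\gamma H_0/2\}$.

Since $\Lambda=2H_0+1$, the lane and the shift determine the partial sum, so this is an MDP. Policy $\pi_i$ always enters a lock where it is active. Hence $V^{\pi_i}\ge1-e^{-k/8}$.

In a context that has not been seen before, the lanes are independent and uniform, whatever the index and the actions. Until a context repeats or a reward is due, the interaction can thus be coupled with one that shows fresh uniform lanes and zero rewards. That transcript is independent of $i$. By (P2), the probability of seeing a reward in $n$ episodes is at most
$$n^22^{-k}+2ne^{-k/8},$$
which is $o(1)$ for $n\le e^{k/9}+1$. A successful learner that runs its output for one more episode sees a reward with probability at least $\frac23(\frac12-e^{-k/8})$. It must therefore use more than $e^{k/9}$ episodes. ∎

## D Proof of Theorem 5

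**Upper bound.** The classes $\Pi$ and $\Pi^+$ have the same $\kappa_\varepsilon$, so one argument covers both. In round $t$, let $\Phi=\sum_{j\le t}P^{\pi_j}$, and let $\bar R(\tau)$ be the mean return on $\tau$. The expectations of $\hat V_\pi$ and $\hat\mu_\pi$ are
$$\underline V_\pi=\sum_\tau\min\{P^\pi(\tau),\Phi(\tau)\}\,\bar R(\tau),\qquad\mu_\pi=\sum_\tau\big(P^\pi(\tau)-\Phi(\tau)\big)_+ .$$
Thus $\underline V_\pi\le V^\pi\le\underline V_\pi+\mu_\pi$.

Each estimate involves $tn_t$ independent terms in $[0,1/n_t]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all estimates in the first $|\Pi|$ rounds are within $\varepsilon/8$ of their means. We work on this event.

If the algorithm returns $\hat\pi$, then every $\pi\in\Pi$ satisfies
$$V^\pi\le\hat V_\pi+\hat\mu_\pi+\tfrac\varepsilon4\le\hat V_{\hat\pi}+\tfrac{3\varepsilon}4\le V^{\hat\pi}+\varepsilon .$$
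Otherwise $\mu_{\pi_{t+1}}\ge3\varepsilon/8$. Then $\pi_{t+1}$ is new, and adding it increases $\sum_\tau\max_jP^{\pi_j}(\tau)$ by at least $3\varepsilon/8$. With $t$ policies, this sum is therefore at least $t\varepsilon/4$.

The same sum is the expectation of the left side of (3) for a random tree, obtained by drawing an initial state and an independent transition for every action prefix. So some tree satisfies (3) at level $\varepsilon/4$, and $t\le\kappa_{\varepsilon/4}$. We may thus stop after $\kappa_{\varepsilon/4}$ rounds in all cases. Summing $tn_t$ gives the bound.

**Lower bound.** Take a tree and $m=\kappa_{4\varepsilon}$ policies that satisfy (3) at level $4\varepsilon$. Using the second coordinate to record the actions, realize the tree as a deterministic MDP for $\Pi^+$. Partition the action strings into sets $F_1,\dots,F_m$ according to the maximizer in (3). Then $\sum_jP^{\pi_j}(F_j)\ge4\varepsilon m$, so at least $2\varepsilon m$ indices satisfy $P^{\pi_j}(F_j)\ge2\varepsilon$.

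Choose $j$ uniformly among these indices, and give a final reward of one exactly on $F_j$. Consider the learner's run when all rewards are reported as zero. Its $q$ queries meet at most $q$ of the sets. Its output gives probability at least $\varepsilon$ to at most $1/\varepsilon$ of them. For every other index, the real run is identical and the learner fails. Hence
$$\frac23\le\frac{q+1/\varepsilon}{2\varepsilon m},$$
which gives $q\ge\varepsilon m-1/\varepsilon$. ∎
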